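# Sharp limits of group and within-group variable selection for competing risks data with normal covariates and unmodelled censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection in the Fine–Gray model ordinarily rests on a model for censoring or for the competing cause. We study what can be done with neither. Censoring is assumed only to be conditionally independent, with a probability of complete follow-up bounded away from zero. The data form $m$ clusters of bounded size, the coefficients are sparse, and the variables may outnumber the observations.

Suppose that the covariates are normal and well conditioned, and that the standard deviation $\sigma$ of the linear predictor is bounded away from zero. Under growth conditions, we give upper and lower bounds of matching order for the smallest selectable effects at the group and within-group levels. They are those of a linear regression with
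$$N=m\,P\{F_1(\tau\mid \mathbf Z)\ge 1-m^{-1/2}\}$$
observations, where $F_1(\tau\mid\mathbf Z)$ is the cumulative incidence at the end of the study. For fixed $\sigma$, $N=m\exp\{-(1+o(1))(\log\log m)^2/(2\sigma^2)\}$. For sub-Gaussian covariates whose linear predictor has a substantial normal component, the usual root-$m$ thresholds are attainable when $\sigma$ is at least of order $\log\log m$, and unattainable when $\sigma=o(\log\log m)$. The procedure uses no censoring weights, but it requires exhaustive search.

**Keywords** Clustered data; competing risks; covariate-dependent censoring; identification at infinity; minimax variable selection

## 1 Introduction

In many clinical studies the event of interest can be prevented by another event. A transplant patient who dies, for example, can no longer develop graft-versus-host disease. Investigators want to know which factors, and which levels of each factor, change the probability of the disease. The same factors often affect who is lost to follow-up.

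Such censoring does no harm to the Cox partial likelihood for a cause-specific hazard. It does matter for the cumulative incidence model of Fine and Gray (1999) and its extension to clusters by Zhou et al (2012). Their estimating equations keep patients with a competing event in the risk set, with weights computed from the censoring distribution. Incorrect weights can make an irrelevant variable appear relevant.

Several selection methods are available for this model. Fu et al (2017) studied penalties for individual variables and for groups. Ahn et al (2018) made the group bridge of Huang et al (2009) adaptive and proved consistent selection between and within groups for clustered data. They left two problems open: more variables than observations, and censoring that depends on the variables. Hou et al (2019) developed high-dimensional estimation and inference, again with censoring independent of the covariates.

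Work on covariate-dependent censoring uses further models. He et al (2016), and Khanal et al (2023) for clustered data, fitted proportional hazards models to the censoring times. Mao and Lin (2017) modelled all causes jointly. Scheike et al (2023) derived efficient and augmented estimators, which involve estimated nuisance functions. In related missing data problems, Robins and Ritov (1997) showed that uniform consistency is impossible when the nuisance functions are unrestricted. One might expect the same here.

We address the two problems of Ahn et al (2018) together and find that this expectation is only partly right. It is right for bounded covariates without atoms and a bounded linear predictor. With normal covariates and a non-vanishing linear predictor, however, sparse selection is possible at nearly the parametric rate. No smoothness or sparsity is needed in the censoring or competing-risk distributions. Under the conditions in the Appendix, the effective sample size is the expected number $N$ of patients, among $m$, whose cumulative incidence is within $m^{-1/2}$ of one. We give a procedure that attains the corresponding thresholds without knowing $N$. The loss disappears when the standard deviation of the linear predictor reaches the order $\log\log m$.

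The reason is that the probabilities of the two causes sum to at most one. This constraint is usually seen as a defect of the model (Austin et al, 2021). Here it guarantees that patients at very high risk rarely have a competing event, so they need no weights. Our lower bound shows that censoring can conceal a small effect exactly in the remaining patients.

Using extreme covariate values to remove a bias is known in econometrics as identification at infinity (Chamberlain, 1986; Andrews and Schafgans, 1998; Khan and Tamer, 2010). We also borrow paired comparisons from Holt and Prentice (1974), matching on an estimated index from Ahn and Powell (1993), minimum distance estimation from Yatracos (1985), and random mixtures of nuisance functions from Robins and Ritov (1997). The last step of the upper bound is a best subset argument of a standard kind (Wainwright, 2009). Liu et al (2025) obtained two-level signal conditions for the linear model.

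Section 2 presents the procedure and the upper and lower bounds. Section 3 gives examples and Section 4 concludes. The conditions are in the Appendix, and all proofs follow it.

## 2 Methods

### 2.1 Notations

There are $m$ independent clusters with nonrandom sizes $n_i$, and $n=\sum_i n_i$. Dependence within a cluster is arbitrary. Every individual has the marginal law of $(T,\varepsilon,T_c,\mathbf Z)$, where $T$ is the event time, $\varepsilon\in\{1,2\}$ the cause, $T_c$ the censoring time and $\mathbf Z\in\mathbb R^d$ the covariate vector. We observe $\mathbf Z$, $X=T\wedge T_c\wedge\tau$ and $\Delta=\varepsilon I(T\le T_c\wedge\tau)$. The marginal Fine–Gray model is
$$F_1(t\mid \mathbf z)=P(T\le t,\varepsilon=1\mid \mathbf Z=\mathbf z)=1-\exp\{-\Lambda(t)e^{\beta_0^T\mathbf z}\},\qquad 0\le t\le\tau. \tag{1}$$
Put $\eta=\beta_0^T\mathbf Z$, $\sigma^2=\operatorname{Var}(\eta)$ and $H(\mathbf z)=\Lambda(\tau)e^{\beta_0^T\mathbf z}$. Then $1-F_1(\tau\mid\mathbf z)=e^{-H(\mathbf z)}$, and the effective sample size is
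$$N=m\,P\{H(\mathbf Z)\ge\tfrac12\log m\}.$$

The groups $A_1,\dots,A_K$ partition $\{1,\dots,d\}$, and the largest has $g$ members. Let $S$ be the support of $\beta_0$ and $s=|S|$. A group is active if it meets $S$. An upper bound $\bar s\ge s$ is given. A vector is $k$-sparse if it has at most $k$ non-zero entries. Write $L=\log(dm)$ and $\ell=\log\log m$.

The model may change with $m$. In brief, the conditions in the Appendix are as follows.

- (C1) Model (1) holds, censoring is conditionally independent, and complete follow-up has conditional probability at least $\gamma$.
- (C2) The covariates are sub-Gaussian and well conditioned. A normal component carries a fixed share of $\sigma^2$.
- (C3) Cluster sizes are bounded, $\sigma$ is bounded away from zero, and the overall incidence of cause 1 is bounded away from zero and one.
- (C4) $\sigma^2\bar sL=O(m^{2/5})$.
- (C5) Either $\mathbf Z$ is normal or $\sigma$ is at least of order $\ell$.

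The letters $c,C$ denote positive constants that depend only on the constants $M,\gamma$ in these conditions. They may change between appearances.

### 2.2 A pilot estimator

Let $Y=I(\Delta=2)+I(\Delta=0,X=\tau)$ indicate that an individual is known to have escaped cause 1. For two individuals from different clusters, the second marked by a prime, define
$$\mathbf D=\mathbf Z-\mathbf Z',\qquad O=I(\Delta=1,X<X')-I(\Delta'=1,X'<X).$$
Thus $O$ records which of the two was seen to fail first from cause 1. It is zero if they cannot be compared.

**Lemma 1.** *Under (C1):*

1. $\gamma e^{-H(\mathbf z)}\le P(Y=1\mid\mathbf z)\le e^{-H(\mathbf z)}$.
2. $\big|E\{O-|O|\tanh(\beta_0^T\mathbf D/2)\mid\mathbf z,\mathbf z'\}\big|\le 2\{e^{-H(\mathbf z)}+e^{-H(\mathbf z')}\}$.
3. $P(|O|=1\mid\mathbf z,\mathbf z')\ge\gamma^2/4$ *if* $H(\mathbf z),H(\mathbf z')\ge1$.

Comparisons between high-risk individuals therefore nearly follow a logistic model, whatever the censoring. We do not yet know who is at high risk, so we consider every region in which no escape was observed.

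Take the first member of each cluster and split these $m$ individuals into two halves. Pair the members of the first half in a fixed order, and let $\mathbb P$ denote the average over these pairs. Call a half-space $V\subset\mathbb R^d$ *clean* if its normal vector is $\bar s$-sparse and it contains no member of the first half with $Y=1$. Define
$$f_{b,V,w}=I(\mathbf Z,\mathbf Z'\in V)\{O-|O|\tanh(b^T\mathbf D/2)\}\operatorname{sign}(w^T\mathbf D),\qquad \Psi(b)=\sup_{V,w}|\mathbb Pf_{b,V,w}|,$$
where $V$ is clean and $w$ is $2\bar s$-sparse. The pilot estimator $\tilde\beta$ minimizes $\Psi$ over $\bar s$-sparse vectors, to within $1/m$.

**Theorem 1.** *Under (C1)–(C4), the following hold with probability tending to one.*

1. *Consistency: $\tilde\beta=\kappa\beta_0+v$ for a scalar $\kappa$ and a vector $v$ with*
$$|\kappa-1|+\|v\|_2\le C\sigma e^{C\ell^2/\sigma^2}\sqrt{\bar sL/m}\le m^{-3/10+o(1)}.$$
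2. *Selection consistency: if $\min_{j\in S}|\beta_{0j}|\ge2m^{-1/4}$, then $\{j:|\tilde\beta_j|>m^{-1/4}\}=S$.*

When $\sigma$ and $\bar s$ are bounded and $d$ is polynomial in $m$, the estimation error is at most $m^{-1/2+o(1)}$.

### 2.3 Selection from matched pairs

To reach the optimal thresholds, fix an error level $\alpha\in(0,1)$, which may depend on $m$, and proceed as follows.

1. Give every individual the score $\tilde\beta^T\mathbf Z$. From the first half compute
$$\hat x=\max_{i:Y_i=1}\tilde\beta^T\mathbf Z_i-\log2+\|\tilde\beta\|_2/\sqrt{\log m}.$$
2. Retain the members of the second half whose scores exceed $\hat x$. Sort them by score and form disjoint pairs of neighbours. Discard pairs whose scores differ by more than $m^{-1/4}$. Denote the remaining data by $(\mathbf D_p,O_p)$, $p=1,\dots,n_*$.
3. Let $u=\tilde\beta/\|\tilde\beta\|_2$. Form a matrix $\mathbf X$ with rows $|O_p|\mathbf D_p^T/2$ and a vector $\mathbf y$ with entries $O_p$. Append a row $\sqrt{n_*}\,u^T$ with response $\sqrt{n_*}\,\|\tilde\beta\|_2$, indexed by $p=0$.
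4. Let $k(b)$ be the number of groups that meet the support of $b$. Obtain $\hat\beta$ by minimizing, over $\bar s$-sparse $b$,
$$\|\mathbf y-\mathbf Xb\|_2^2+13\{L_1k(b)+L_2\|b\|_0\},\qquad L_1=\log K,\quad L_2=\log(10\bar sg/\alpha). \tag{2}$$

If a step is undefined, set $\hat\beta=0$.

**Remark 1.** Apart from a small margin, we retain patients whose estimated relative risk is at least half of the largest one seen among those who escaped. Matching removes the information about the length of $\beta_0$, and the appended row takes that length from the pilot. The only tuning inputs are $\bar s$ and $\alpha$.

**Theorem 2.** *Assume (C1)–(C5). There is a constant $C_0$, depending only on $M$ and $\gamma$, with the following property. Suppose that*
$$\|\beta_{0,A_k}\|_2^2\ge C_0\frac{\log K}{N}\ \text{ for every active group},\qquad \beta_{0j}^2\ge C_0\frac{\log(10\bar sg/\alpha)}{N}\ \text{ for every }j\in S. \tag{3}$$
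*Then statements 1 and 2 hold with probability at least $1-\alpha-o(1)$, and statement 3 holds if $\alpha\to0$.*

1. *Selection at both levels: the support of $\hat\beta$ is $S$.*
2. *Rate: $\|\hat\beta-t\beta_0\|_2^2\le C\{s+\log(1/\alpha)\}/N$ for a scalar $t$ with $|t-1|\le m^{-1/4}$.*
3. *Asymptotic distribution: for any nonrandom $w\in\mathbb R^S\setminus\{0\}$ with $w^T\beta_{0,S}=0$,*
$$w^T\hat\beta_S\big/\{w^T(\mathbf X_S^T\mathbf X_S)^{-1}w\}^{1/2}\to_d \mathcal N(0,1).$$

Statement 3 gives, for example, a test that two active variables have equal effects.

### 2.4 Lower bounds

The next lemma shows that a small change in the coefficients can be concealed in all individuals with $H\le h$.

**Lemma 2.** *Suppose that the law of $\mathbf Z$ has no atoms, and fix $\beta_0$, $\Lambda(\tau)$ and $h>0$. There is $c_*>0$, depending only on $\gamma$, such that every affine function $\delta(\mathbf z)=b^T\mathbf z+b_0$ has an associated law $Q_\delta$ of $(\mathbf Z,X,\Delta)$ with the following properties.*

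1. *The Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(Q_\delta,Q_0)\le E\big[\{e^{-\delta(\mathbf Z)}-1+\delta(\mathbf Z)\}I\{H(\mathbf Z)>h\}\big].$$
2. *For every $n$ and $\epsilon>0$, $Q_\delta^n$ is within total variation distance $\epsilon+nP\{|\delta(\mathbf Z)|>c_*e^{-h}\}$ of a finite mixture of product laws $P^n$. Each $P$ has the given covariate law and satisfies (C1) with coefficient $\beta_0+b$ and baseline value $e^{b_0}\Lambda(\tau)$.*

**Theorem 3.** *Take any sequence of models satisfying (C1)–(C4) with $s<\bar s$. Let $J$ be a set of variables outside $S$ with $|J|\ge16$ and $\log|J|\le\exp(\sqrt{\log m})$. Let $r>0$ satisfy one of the following:*

- *(i) Condition (C5) holds and $r^2\le c_0\log|J|/N$, where $c_0>0$ is a small constant depending only on $M,\gamma$;*
- *(ii) $\sigma=o(\ell)$ and $r^2=O(\log|J|/m)$.*

*For large $m$ there are families of models $\mathcal P_j$, $j\in J$, obtained by setting the $j$th coefficient equal to $r$, such that every estimator $\hat\jmath$ satisfies*
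$$\max_{j\in J}\ \max_{P\in\mathcal P_j}P(\hat\jmath\ne j)\ge\tfrac12 .$$
*These models have the given covariate law and independent individuals. They satisfy (C1)–(C4) with $2M$ in place of $M$. In case (i) they also satisfy (C5) with $2M$, and their effective sample sizes are of order $N$.*

Taking one variable from each inactive group as $J$ gives the group-level lower bound. Taking the null variables in active groups gives the within-group bound. For fixed $\alpha$ and $\log d\le\exp(\sqrt{\log m})$, these bounds match (3) in order whenever the two sets have at least 16 members and their sizes are at least fixed powers of $K$ and $\bar sg$, respectively.

**Corollary 1.** *Assume (C1)–(C4). If $\sigma\ge\ell/M$, Theorem 2 holds with $m$ in place of $N$. If $\sigma=o(\ell)$ and $s<\bar s$, no procedure uniformly locates an additional effect of order $\sqrt{\log|J|/m}$ among variables $J$ as in Theorem 3.*

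**Corollary 2.** *Suppose that the law of $\mathbf Z$ has no atoms, $\beta_{0j}=0$, and $|Z_j|\le M$ and $H(\mathbf Z)\le M$ almost surely. Let $0<r\le c_*e^{-M}/M$. At every sample size, any test of a zero $j$th coefficient against the value $r$ has worst-case error probabilities, over models satisfying (C1), that sum to at least one.*

## 3 Examples

### 3.1 Groups of continuous variables

For centered normal covariates, with $\bar\Phi$ the standard normal survival function,
$$N=m\,\bar\Phi\left(\frac1\sigma\log\frac{\log m}{2\Lambda(\tau)}\right).$$
For fixed $\sigma$, the smallest selectable effect is therefore larger than its usual order by the factor
$$\sqrt{m/N}=\exp\{(1+o(1))(\log\log m)^2/(4\sigma^2)\}.$$
This grows faster than every power of $\log m$ and more slowly than every power of $m$.

The first simulation design of Ahn et al (2018), with independent individuals, has $\sigma^2=2.02$. If we take $\Lambda(\tau)=1/2$, the formula gives $N/m\approx0.087$ at $m=10^3$ and $N/m\approx0.032$ at $m=10^6$.

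### 3.2 Groups of continuous and categorical variables

Suppose that $\mathbf Z$ consists of a normal block and a block of category indicators independent of it. Condition (C2) holds if both blocks are well conditioned, the indicators are jointly sub-Gaussian, and the normal block contributes a fixed share of $\sigma^2$. Under the other conditions, Theorem 1 then gives consistent selection of fixed effects. If the number of effects bounded away from zero is at least of order $(\log\log m)^2$, Corollary 1 gives the root-$m$ thresholds.

If instead all covariates are bounded, at least one is continuous, and the linear predictor is bounded, Corollary 2 applies. No method, including the adaptive group bridge, then selects small fixed effects uniformly consistently without further assumptions.

## 4 Conclusion

For normal covariates, under the stated conditions, we have found the order of the selection thresholds in the Fine–Gray model when neither censoring nor the competing cause is modelled. For the wider class (C2), we have located the transition to root-$m$ thresholds at $\sigma\asymp\log\log m$.

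The results are asymptotic, and we report no simulations. They require model (1) to hold for patients at extreme risk. The procedure searches over supports and uses one member of each cluster, which costs only a constant for bounded clusters. We have not determined the optimal constants, or the exact order for non-normal covariates when $\sigma=o(\log\log m)$. Whether the thresholds can be attained in polynomial time also remains open.

## Appendix

Fix $M\ge2$ and $0<\gamma<1$.

- **(C1)** Model (1) holds with $\Lambda$ continuous and nondecreasing, $\Lambda(0)=0$ and $0<\Lambda(\tau)<\infty$. Given $\mathbf Z$, $T_c$ is independent of $(T,\varepsilon)$, and $P(T_c\ge\tau\mid\mathbf Z)\ge\gamma$.
- **(C2)** For all $b$, $E\exp\{b^T(\mathbf Z-E\mathbf Z)\}\le\exp(M\|b\|_2^2/2)$ and $\operatorname{Var}(b^T\mathbf Z)\ge\|b\|_2^2/M$. Moreover $\mathbf Z=\mathbf Z^\circ+W\theta$, where $W$ is standard normal and independent of $\mathbf Z^\circ$, and the nonrandom vector $\theta$ satisfies $\beta_0^T\theta\ge\sigma/M$.
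- **(C3)** $1\le n_i\le M$, $\sigma\ge1/M$ and $1/M\le P(T\le\tau,\varepsilon=1)\le1-1/M$.
- **(C4)** $s\le\bar s$ and $\sigma^2\bar sL\le Mm^{2/5}$.
- **(C5)** Either $\mathbf Z$ is normal or $\sigma\ge\ell/M$.

A normal vector whose covariance $\Sigma$ has eigenvalues in $[1/M,M]$ satisfies (C2) with $\theta=\Sigma\beta_0/\sigma$. Neither $\Sigma$ nor $\theta$ needs to be known.

## Supplementary Materials

### S1 Preliminaries

The procedures are unchanged by a translation of $\mathbf Z$. Whenever (C2) is assumed, we therefore absorb the mean into $\Lambda$ and take $E\mathbf Z=0$. Write $a=\log\Lambda(\tau)$ and $x_m=\log(\frac12\log m)-a$. Then $\log H=a+\eta$ and $N=mP(\eta\ge x_m)$. We abbreviate "with probability tending to one" to "whp". Four facts will be used under (C1)–(C4).

**(P1)** *We have $|a|\le C\sigma$.* Indeed, $P(T\le\tau,\varepsilon=1)=P(\log E_1-\eta\le a)$ for a standard exponential variable $E_1$ independent of $\eta$. Chebyshev's inequality and (C3) give the bound.

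**(P2)** *Fix $R$. Given $\mathbf Z^\circ$ with $|\beta_0^T\mathbf Z^\circ|\le R\sigma$, the density of $\eta$ at $x$ is at least $c\sigma^{-1}\exp(-Cx^2/\sigma^2)$, with constants depending also on $R$.* This holds because the conditional law is normal with standard deviation in $[\sigma/M,\sigma]$. By Chebyshev's inequality, the unconditional density has a bound of the same form. With (P1), this gives
$$N\ge cm\exp(-C\ell^2/\sigma^2)=m^{1-o(1)}. \tag{4}$$

**(P3)** *There are constants $c_1,R>0$ such that, if $w^T\theta=0$ and $\operatorname{Var}(b^T\mathbf Z)\le4\sigma^2$, two independent copies of $\mathbf Z^\circ$ satisfy*
$$|w^T(\mathbf Z^\circ-\mathbf Z^{\circ\prime})|\ge c_1\|w\|_2,\qquad |b^T\mathbf Z^\circ|\le R\sigma,\qquad |b^T\mathbf Z^{\circ\prime}|\le R\sigma \tag{5}$$
*with probability at least $c_1$.* Since $w^T\mathbf Z^\circ=w^T\mathbf Z$, (C2) and the Paley–Zygmund inequality give the first event a probability of at least $2c_1$ for small $c_1$. For large $R$, Chebyshev's inequality bounds by $c_1$ the probability that one of the other two fails.

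**(P4)** *Consider $k$ independent observations, not necessarily identically distributed. For each of the uniformly bounded function classes used below, averages differ from their expectations by at most $C\sqrt{\bar sL/k}$, uniformly over the class, with probability at least $1-1/m$.*

To see this, note that $2\bar s$-sparse affine functions have VC-subgraph dimension at most $C\bar sL$, by Sauer's lemma and a union over supports. Our classes use a bounded number of monotone transformations, sums and products of such functions and fixed bounded functions. Their uniform $L_2$ entropy at radius $\epsilon$ is thus at most $C\bar sL\log(C/\epsilon)$ (van der Vaart and Wellner, 1996, Section 2.6). Symmetrization and Dudley's entropy bound control the expected supremum. The bounded differences inequality gives the probability statement.

### S2 Proof of Lemma 1

Let $T^*=T$ if $\varepsilon=1$ and $T\le\tau$, and let $T^*=\infty$ otherwise. Part 1 follows from
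$$\{T^*=\infty,\ T_c\ge\tau\}\subset\{Y=1\}\subset\{T^*=\infty\}.$$

Define $O^*=1$ if $T^*<T^{*\prime}$ and $T^*\le T_c\wedge T_c'$. Define $O^*=-1$ symmetrically, and let $O^*=0$ otherwise. Ties involving a finite $T^*$ have probability zero. With $G(t\mid\mathbf z)=P(T_c\ge t\mid\mathbf z)$,
$$P(O^*=1\mid\mathbf z,\mathbf z')=e^{\eta}\int_0^\tau G(t\mid\mathbf z)G(t\mid\mathbf z')e^{-\Lambda(t)(e^\eta+e^{\eta'})}\,d\Lambda(t).$$
The probability of $O^*=-1$ is the same integral multiplied by $e^{\eta'}$. Hence $O^*-|O^*|\tanh\{(\eta-\eta')/2\}$ has conditional mean zero.

Almost surely $O\in\{0,O^*\}$, and $O=O^*$ when both $T^*$ and $T^{*\prime}$ are finite. This proves part 2. If in addition both censoring times are at least $\tau$, then $|O|=1$. Part 3 follows because $(1-e^{-1})^2>1/4$. ∎

### S3 Proof of Theorem 1

Let $\omega=\sqrt{\bar sL/m}$. Expectations below refer to a fresh individual or pair.

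By (P4) and Lemma 1(1), whp every clean $V$ satisfies $E\{I(\mathbf Z\in V)e^{-H}\}\le C\omega$. Lemma 1(2) then gives $|Ef_{\beta_0,V,w}|\le C\omega$. By (P4), $\Psi(\beta_0)\le C\omega$, and so $\Psi(\tilde\beta)\le C\omega$. Applying (P4) again gives $|Ef_{\tilde\beta,V,w}|\le C\omega$ for all clean $V$ and all $2\bar s$-sparse $w$.

By Lemma 1(1), the half-space $V^*=\{H>\log m+\ell\}$ is clean with probability at least $1-1/\log m$. Take $V=V^*$ and $w=\beta_0-\tilde\beta$, and subtract the two expectations. Since $\tanh$ is increasing, Lemma 1(3) yields
$$E\big[I(\mathbf Z,\mathbf Z'\in V^*)\,|\tanh(\tilde\beta^T\mathbf D/2)-\tanh(\beta_0^T\mathbf D/2)|\big]\le C\omega. \tag{6}$$

Set $\kappa=\tilde\beta^T\theta/\beta_0^T\theta$ and $v=\tilde\beta-\kappa\beta_0$, so that $v^T\theta=0$. With $x=\eta-\eta'$,
$$(\tilde\beta-\beta_0)^T\mathbf D=(\kappa-1)x+v^T(\mathbf Z^\circ-\mathbf Z^{\circ\prime}). \tag{7}$$

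Condition on values of $\mathbf Z^\circ,\mathbf Z^{\circ\prime}$ that satisfy (5) with $w=v$ and $b=\beta_0$. We have $V^*=\{\eta>x^*\}$ with $|x^*|\le C(\sigma+\ell)$. Integrate the product of the two densities in (P2) over $\eta'\in[x^*+1,x^*+1+\sigma]$. This shows that the subdensity of $x$ on the event $\mathbf Z,\mathbf Z'\in V^*$ is at least $c\sigma^{-1}e^{-C\ell^2/\sigma^2}$ throughout $[-1,1]$.

On one of the intervals $[-1,-\frac12]$ and $[\frac12,1]$, the two terms in (7) have a common sign. On that interval the absolute difference in (6) is at least $c\min(1,|\kappa-1|+\|v\|_2)$. By (P3) and (6),
$$\sigma^{-1}e^{-C\ell^2/\sigma^2}\min(1,|\kappa-1|+\|v\|_2)\le C\omega.$$
Conditions (C3) and (C4) give $\sigma e^{C\ell^2/\sigma^2}\omega\le m^{-3/10+o(1)}$, which proves part 1. Part 2 follows from $\tilde\beta_j=\kappa\beta_{0j}+v_j$. ∎

### S4 Proof of Theorem 2

We work on the event of Theorem 1, with $\kappa$ and $v$ as in S3. On this event $c\sigma\le\|\tilde\beta\|_2\le C\sigma$.

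**Step 1: the retained individuals.** Whp, $\max_{i,j}|Z_{ij}|\le C\sqrt L$ and $\max_i|\eta_i|\le C\sigma\sqrt{\log m}$. Since $v$ is $2\bar s$-sparse, (C4) gives
$$\max_i|\tilde\beta^T\mathbf Z_i-\eta_i|\le m^{-1/10+o(1)}. \tag{8}$$

Let $h_1=\log m-\log(1+\sigma)-\ell^3$, which exceeds $\frac12\log m$ for large $m$. By Lemma 1(1) and (P2),
$$mP(Y=1,\ h_1\le H\le h_1+1)\ge \frac{c\,m\,e^{-h_1-C\ell^2}}{\sigma\log m}\to\infty.$$
Whp, the largest $H$ among members of the first half with $Y=1$ therefore lies between $h_1$ and $\log m+\ell$. Its logarithm is $\ell+o(\sigma/\sqrt{\log m})$. With (8), this gives
$$\hat x=x_m+(1+o(1))\|\tilde\beta\|_2/\sqrt{\log m}.$$
Thus every member of the second half with $\eta>x_m+C\sigma/\sqrt{\log m}$ is retained, and every retained individual has
$$H\ge\tfrac12\log m+c\sqrt{\log m}. \tag{9}$$

If $\mathbf Z$ is normal, call every pair *regular*. We have $|x_m|/\sigma\le C\ell$, and
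$$\bar\Phi(x+\epsilon)/\bar\Phi(x)\to1\quad\text{whenever }|\epsilon|(1+|x|)\to0. \tag{10}$$
Hence whp at least $N/3$ individuals are retained.

Otherwise $\sigma\ge\ell/M$, so that $|x_m|\le C\sigma$. In this case call a pair *regular* if both scores are at most $x_m+3\sigma$. By (P2), whp at least $cm$ members of the second half have $\eta\in[x_m+\sigma,x_m+2\sigma]$. They are retained, and all but at most two belong to regular pairs before any pair is discarded.

The scores have range at most $C\sigma\sqrt{\log m}$. The number of discarded pairs is therefore at most $C\sigma m^{1/4}\sqrt{\log m}$, which is $o(N)$ by (C4) and (4). In both cases, whp at least $cN$ regular pairs remain.

**Step 2: a linear model.** The second half is independent of $v$. Whp its members satisfy $|v^T\mathbf Z_i|\le C\|v\|_2\sqrt{\log m}$. It follows that
$$|\beta_0^T\mathbf D_p|=|\tilde\beta^T\mathbf D_p-v^T\mathbf D_p|/\kappa\le2m^{-1/4}. \tag{11}$$
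Put $t=\|\tilde\beta\|_2/(u^T\beta_0)$. Since $u^T\beta_0=(\|\tilde\beta\|_2-u^Tv)/\kappa$, we have $|t-1|\le m^{-3/10+o(1)}$. The vector $b^*=t\beta_0$ fits row $0$ exactly.

Let $\mathcal F$ be generated by the first half, all covariates and the $|O_p|$. Given $\mathcal F$, the $O_p$ are independent. When $|O_p|=1$, Lemma 1 and (9) give
$$E(O_p\mid\mathcal F)=\tanh(\beta_0^T\mathbf D_p/2)+o(m^{-1/2}),$$
uniformly in $p$. By (11), the first term differs from $b^{*T}\mathbf D_p/2$ by at most $Cm^{-3/4}+m^{-11/20+o(1)}$. Therefore
$$\mathbf y=\mathbf Xb^*+\zeta+\xi,\qquad\|\zeta\|_2=o(1), \tag{12}$$
where $\zeta$ is $\mathcal F$-measurable. Given $\mathcal F$, the entries of $\xi$ are independent and centered, and each lies in an interval of length two. They have variance $1-o(1)$ when $|O_p|=1$, and vanish in the other rows.

**Step 3: the design.** We show that whp
$$\|\mathbf Xb\|_2^2\ge cN\|b\|_2^2\quad\text{for all }2\bar s\text{-sparse }b. \tag{13}$$
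Condition only on the first half and the scores. The pairing is then fixed and the pairs are independent. Write $b_\perp=b-(u^Tb)u$. We claim that every regular pair satisfies
$$P(|b^T\mathbf D_p|\ge c\|b_\perp\|_2\mid\text{first half, scores})\ge c. \tag{14}$$

For normal $\mathbf Z$, the conditional law of $b^T\mathbf D_p$ is normal with variance
$$2\min_\lambda\operatorname{Var}\{(b-\lambda\tilde\beta)^T\mathbf Z\}\ge2\|b_\perp\|_2^2/M,$$
and (14) follows.

In the other case let $w=b-(b^T\theta/\tilde\beta^T\theta)\tilde\beta$. Then $w^T\theta=0$ and $\|w\|_2\ge\|b_\perp\|_2$. Also, $b^T\mathbf D_p$ equals $w^T(\mathbf Z^\circ-\mathbf Z^{\circ\prime})$ plus a constant determined by the scores. Given a score $x$, the density of $\mathbf Z^\circ$ relative to its unconditional law is proportional to $\phi\{(x-\tilde\beta^T\mathbf Z^\circ)/\tilde\beta^T\theta\}$, where $\phi$ is the standard normal density. The normalizing factor is at most $\phi(0)$, $\tilde\beta^T\theta\ge c\sigma$, and $|x|\le C\sigma$ in a regular pair. The relative density is thus at least $c$ where $|\tilde\beta^T\mathbf Z^\circ|\le R\sigma$.

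Now apply (P3) with $\tilde\beta$ as its second vector. Event (5) is symmetric in the two individuals. On a part of it with unconditional probability at least $c_1/2$, the random term and the constant therefore have a common sign. This proves (14).

Let $\chi_p$ indicate that $|O_p|=1$ or that a member of pair $p$ has $H<1$. By Lemma 1(3), $\chi_p=1$ has probability at least $\gamma^2/4$ given any covariates. Apply (14) and (P4) to the indicators $\chi_pI(|b^T\mathbf D_p|\ge c\|b_\perp\|_2)$ over the regular pairs. Since $\bar sL=o(N)$, whp at least $cN$ of them equal one, simultaneously for all $2\bar s$-sparse $b$.

By (9), $\chi_p=|O_p|$ for all $p$ whp. These rows then contribute at least $cN\|b_\perp\|_2^2$ to $\|\mathbf Xb\|_2^2$. Row $0$ contributes $n_*(u^Tb)^2\ge cN(u^Tb)^2$. This proves (13).

**Step 4: selection.** Condition on $\mathcal F$, on the event that (11)–(13) hold. By Hoeffding's lemma, $E\exp(w^T\xi)\le\exp(\|w\|_2^2/2)$ for all $w$. The inequality of Hsu et al (2012) then gives, for every $\mathcal F$-measurable orthogonal projection $\Pi$,
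$$P\{\|\Pi\xi\|_2^2>2\operatorname{rank}(\Pi)+3x\mid\mathcal F\}\le e^{-x}. \tag{15}$$

Consider a candidate support $U\ne S$ with $|U|\le\bar s$. Let $k_+$ count the inactive groups that meet $U$, and $k_-$ the active groups that do not. Put
$$\pi_+=L_1k_++L_2|U\setminus S|,\qquad\pi_-=L_1k_-+L_2|S\setminus U|,\qquad x_U=\pi_++L_2|S\setminus U|.$$
The active groups contain at most $\bar sg$ variables. Summing group by group,
$$\sum_{U\ne S}e^{-x_U}\le(1+e^{-L_2})^{\bar sg}\Big[1+\frac{(1+e^{-L_2})^g-1}{K}\Big]^K-1\le e^{0.21\alpha}-1\le\frac\alpha4 .$$

Let $\Pi_U$ project onto the columns of $\mathbf X$ indexed by $U$. The projections $\Pi_{S\cup U}-\Pi_U$ and $\Pi_{S\cup U}-\Pi_S$ have rank at most $\pi_++\pi_-$. Also $1\le x_U\le\pi_++\pi_-$. Apply (15) with $x=x_U$ and use $\|\zeta\|_2=o(1)$. With conditional probability at least $1-\alpha/2$, both projections satisfy
$$\|\Pi(\xi+\zeta)\|_2^2\le6(\pi_++\pi_-)\quad\text{for all such }U.$$

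The residual sum of squares of $U$ minus that of $S$ is
$$\|(\Pi_{S\cup U}-\Pi_U)\mathbf y\|_2^2-\|(\Pi_{S\cup U}-\Pi_S)\mathbf y\|_2^2\ge\tfrac12\|(I-\Pi_U)\mathbf Xb^*\|_2^2-12(\pi_++\pi_-).$$
By (13) and (3), for $C_0$ large enough,
$$\tfrac12\|(I-\Pi_U)\mathbf Xb^*\|_2^2\ge cN\|b^*_{S\setminus U}\|_2^2\ge cC_0\pi_-\ge26\pi_- .$$
The penalties of $U$ and $S$ differ by $13(\pi_+-\pi_-)$. Criterion (2) at any vector with support $U$ therefore exceeds its value at the least squares fit on $S$ by at least $\pi_++\pi_->0$. This proves statement 1.

**Step 5: rate and distribution.** On the selection event, (12) and (13) give
$$cN\|\hat\beta-b^*\|_2^2\le\|\Pi_S(\xi+\zeta)\|_2^2 .$$
Inequality (15) with $x=\log(2/\alpha)$ proves statement 2.

For statement 3 put $\nu=\mathbf X_S(\mathbf X_S^T\mathbf X_S)^{-1}w$. On the selection event, the statistic equals $\nu^T(\xi+\zeta)/\|\nu\|_2$. The contribution of $\zeta$ is $o(1)$. For $p\ge1$, (13) and the bound on the covariates give
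$$|\nu_p|\le C\sqrt{sL/N}\,\|\nu\|_2=o(\|\nu\|_2).$$
For row $0$, use $\nu^T\mathbf X\beta_0=w^T\beta_{0,S}=0$. With (11) and $u^T\beta_0\ge c$, the Cauchy–Schwarz inequality gives $|\nu_0|\le Cm^{-1/4}\|\nu\|_2$. Rows with $O_p=0$ have $\nu_p=0$.

Thus $\nu^T\xi/\|\nu\|_2$ has conditional variance $1-o(1)$ and uniformly negligible bounded summands. Lindeberg's theorem completes the proof. ∎

### S5 Proof of Lemma 2

Rescale time so that $\tau=3$, and take $\Lambda(t)=\Lambda(\tau)(t-2)_+$. Fix $\mathbf z$ and write $H=H(\mathbf z)$. On $[2,3]$ use the clock $y=H(t-2)\in[0,H]$. A *scheme* $(\rho,q,G)$ is the following conditional law, with censoring independent of failure.

- A competing event occurs by $\tau$ with probability $q$, at a time uniform on $(0,1)$.
- Cause 1 has cumulative incidence zero on $[0,2]$ and $1-e^{-\rho y}$ on $[2,3]$.
- The censoring survival function equals one on $[0,1]$, is linear on $[1,2]$, and equals $G(y)$ on $[2,3]$.

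All remaining mass lies beyond $\tau$. The scheme satisfies (C1) if $q\le e^{-\rho H}$ and $G$ is nonincreasing with values in $[\gamma,1]$.

**An exact mixture identity.** The reference scheme is $(1,q,G)$ with
$$q=e^{-H}/4,\qquad G(y)=1-(1-\gamma)(2-e^{-y})/3 .$$
Let $\rho=e^\delta$ with $|\delta|\le c_*e^{-H}$, and define
$$\varphi_+(y)=1+(\rho^{-1}-1)e^{-y}/q,\qquad\varphi_-(y)=2\rho^{-1}e^{(\rho-1)y}-\varphi_+(y).$$
The plus scheme is $(\rho,2q,G\varphi_+)$ and the minus scheme is $(\rho,0,G\varphi_-)$.

For small $c_*$, both $|\rho-1|$ and $|\rho^{-1}-1|$ are at most $2c_*e^{-H}$, and $|\rho-1|H\le c_*$. Hence, on $[0,H]$,
$$|\varphi_\pm-1|\le Cc_*,\qquad|\varphi_\pm'|\le Cc_*e^{-y}.$$
The function $G$ stays at distance at least $(1-\gamma)/3$ from both $\gamma$ and $1$, and $G'=-(1-\gamma)e^{-y}/3$. For $c_*$ small in terms of $\gamma$, the functions $G\varphi_\pm$ are therefore decreasing with values in $[\gamma,1]$. Also $2q\le e^{-\rho H}$. Both schemes are valid.

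We claim that their equal mixture gives $(X,\Delta)$ the same law as the reference scheme. That law is determined by the two observed cause densities and the function $P(X\ge t)$. The observed cause 2 densities agree, because the average of $2q$ and $0$ is $q$. On $[2,3]$ the observed cause 1 density of the mixture, with respect to $y$, is
$$\tfrac12\rho e^{-\rho y}G(\varphi_++\varphi_-)=e^{-y}G .$$
Its probability of remaining under observation is
$$\tfrac12G\{(e^{-\rho y}-2q)\varphi_++e^{-\rho y}\varphi_-\}=G(\rho^{-1}e^{-y}-q\varphi_+)=G(e^{-y}-q).$$
Both are the reference values. On $[0,1]$, $P(X\ge t)=1-qt$ under both laws. On $[1,2]$ this function is linear under both laws, with the same endpoints. The claim follows.

**The law $Q_\delta$.** Give $\mathbf Z$ its prescribed law. Where $H\le h$, use the reference scheme. Where $H>h$, use $(e^{\delta(\mathbf z)},0,1)$, which has no competing events and no censoring before $\tau$.

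The divergence of the exponential law with rate $e^\delta$ from that with rate one is $e^{-\delta}-1+\delta$. Stopping observation at $\tau$ cannot increase it. This proves part 1.

Since the law of $\mathbf Z$ has no atoms, we can partition $\mathbb R^d$ into finitely many cells of probability at most $\epsilon/n^2$. Give the cells independent uniform signs. Where $H\le h$ and $|\delta|\le c_*e^{-h}$, use the plus or minus scheme according to the sign of the cell. Elsewhere use $(e^\delta,0,1)$. Every choice of signs gives a model satisfying (C1) with the stated parameters.

Suppose that the $n$ covariate vectors fall in different cells and all satisfy $|\delta|\le c_*e^{-h}$. By the mixture identity, the outcomes averaged over the signs then have the same conditional law as under $Q_\delta^n$. This event fails with probability at most $\epsilon+nP\{|\delta(\mathbf Z)|>c_*e^{-h}\}$, which proves part 2. ∎

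### S6 Proofs of Theorem 3 and the corollaries

Condition (C2) implies that the law of $\mathbf Z$ has no atoms. Apply Lemma 2 with $\epsilon=1/m$ and
$$h=\tfrac12\log m-2\sqrt{\log m},\qquad\delta_j(\mathbf z)=r(z_j-\mu_j).$$
Take $\mu_j=E(Z_j\mid H>h)$ in case (i) with normal covariates, and $\mu_j=0$ otherwise. In either case $|\mu_j|\le C\ell$. Let $\mathcal P_j$ consist of the components of the mixture given by the lemma.

By (4) and the bound on $|J|$,
$$r\le m^{-1/2}\exp\{\tfrac12\sqrt{\log m}+O(\ell^2)\}.$$
For large $m$, $|Z_j|\le\log m$ therefore implies $|\delta_j|\le c_*e^{-h}$. By sub-Gaussianity, the total variation error in Lemma 2 is $o(1)$, uniformly in $j$.

The perturbation changes $\sigma$, $a$, $\beta_0^T\theta$ and the overall incidence by $O(r\ell)$. Thus the conditions persist with $2M$ in place of $M$. In case (i), the order of $N$ is unchanged. This follows from (10) for normal covariates, and from (4) when $\sigma\ge\ell/M$.

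It remains to bound the divergences. First take normal covariates in case (i). For standard normal $W$ and $\mu=E(W\mid W>x)=\phi(x)/\bar\Phi(x)$, concavity of $\log\bar\Phi$ gives
$$E\{e^{\lambda(W-\mu)}\mid W>x\}=e^{\lambda^2/2-\lambda\mu}\,\bar\Phi(x-\lambda)/\bar\Phi(x)\le e^{\lambda^2/2}.$$
Write $Z_j$ as a multiple of $\eta$ plus an independent normal variable. We obtain $E(e^{-\delta_j}\mid H>h)\le e^{Mr^2/2}$, while $E(\delta_j\mid H>h)=0$. By (10), $mP(H>h)=(1+o(1))N$. Hence
$$n\,\mathrm{KL}(Q_{\delta_j},Q_0)\le CNr^2 .$$

In the remaining cases, the bound $e^{-\delta}-1+\delta\le\delta^2e^{|\delta|}$ and the Cauchy–Schwarz inequality give
$$n\,\mathrm{KL}(Q_{\delta_j},Q_0)\le Cmr^2P(H>h)^{1/2}.$$
If $\sigma\ge\ell/M$, this is at most $CNr^2$ by (4). If $\sigma=o(\ell)$, then $\log h-a=(1+o(1))\ell$ by (P1). Chebyshev's inequality gives $P(H>h)\to0$, and the bound is $o(\log|J|)$.

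In every case, for small $c_0$ and large $m$, $n\,\mathrm{KL}(Q_{\delta_j},Q_0)\le\frac18\log|J|$. Fano's inequality gives
$$\frac1{|J|}\sum_{j\in J}Q_{\delta_j}^n(\hat\jmath\ne j)\ge1-\frac18-\frac{\log2}{\log|J|}\ge\frac58 .$$
Passing to the mixtures loses $o(1)$, and a maximum is at least an average. This proves Theorem 3.

Corollary 1 follows from (4), Theorem 2 and Theorem 3(ii).

For Corollary 2, apply Lemma 2 with $h=M$ to $\delta(\mathbf z)=rz_j$ and to $\delta=0$. Part 1 gives $Q_\delta=Q_0$, and the exceptional event in part 2 has probability zero. Mixtures from the null and alternative hypotheses are therefore within total variation distance $2\epsilon$ of each other. The two worst-case error probabilities sum to at least $1-2\epsilon$, and $\epsilon$ is arbitrary. ∎
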